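\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\UXP}{\mathbb{P}^{\mathrm{X}}}
\DeclareMathOperator{\UXE}{\mathbb{E}^{\mathrm{X}}}
\DeclareMathOperator{\URP}{\mathbb{P}^{\mathrm{R}}}
\DeclareMathOperator{\URE}{\mathbb{E}^{\mathrm{R}}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{A short proof of the tight inequalities\\ between exchangeability and randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For sequences of a fixed length,
  a nonnegative statistic can have a much larger expectation
  under exchangeability than under randomness (the IID assumption).
  Vovk found the largest possible ratio for every size of the observation space.
  This note proves his result for all sizes at once,
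  by counting resamples and sorting the factors of a product.
  The only tool is the inequality between the arithmetic and geometric means.
\end{abstract}

\section{Introduction}

This note compares two assumptions about $N$ observations from a space $\mathbf{Z}$:
exchangeability, and the stronger assumption of randomness,
under which the observations are independent and identically distributed (IID).
Vovk \cite[Propositions~5 and~6]{Vovk} determined how far apart they can be.
Passing from randomness to exchangeability multiplies
the largest expectation of a nonnegative statistic by at most $N^N/N!$.
This factor is optimal when $|\mathbf{Z}|\ge N$.
For a smaller $\mathbf{Z}$, the optimal factor comes from splitting $N$
into $|\mathbf{Z}|$ parts as evenly as possible.

Our aim is a simpler proof of the whole result, including optimality.
The idea is that $n^n/n!$ is the product of the first $n$ terms
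of the increasing sequence $1,2,(3/2)^2,(4/3)^3,\dots$\,.
Finding the worst data sequence therefore amounts to choosing $N$ of these terms,
each at most $|\mathbf{Z}|$ times, with the smallest product,
and this is done by taking the smallest terms.

In Sect.~\ref{sec:background} we give the definitions and review the earlier arguments.
The statement and its complete proof are in Sect.~\ref{sec:tight},
and Sect.~\ref{sec:conclusion} summarizes what has been simplified.

\section{Sequences of a fixed length}
\label{sec:background}

\subsection{Upper expectations}

Fix an integer $N\ge1$ and a nonempty measurable space $\mathbf{Z}$.
For $z\in\mathbf{Z}^N$ and a map $f$ of $\{1,\dots,N\}$ into itself,
write $z_f:=(z_{f(1)},\dots,z_{f(N)})$.
Sums over $f$ will run over all $N^N$ such maps,
and sums over $\pi$ over the $N!$ permutations.
A probability measure $R$ on $\mathbf{Z}^N$ is \emph{exchangeable}
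if it is preserved by $z\mapsto z_\pi$ for every permutation $\pi$.
In the notation of \cite{Vovk},
the upper expectations of a measurable $F:\mathbf{Z}^N\to[0,\infty]$ are
\[
  \UXE(F):=\sup_R\int F\d R,
  \qquad
  \URE(F):=\sup_Q\int F\d Q^N,
\]
where $R$ is exchangeable and $Q$ is a probability measure on $\mathbf{Z}$.
When $F$ is the indicator of an event $A$, we write $\UXP(A)$ and $\URP(A)$.

We set $0^0:=1$.
The AM--GM inequality says that the product of $n$ nonnegative numbers
whose sum is at most $s$ does not exceed $(s/n)^n$.

\subsection{Earlier work}
\label{subsec:earlier}

The simplest proof of the bound $N^N/N!$ that I know
compares sampling with and without replacement:
$\sum_\pi F(z_\pi)\le\sum_f F(z_f)$, since permutations are maps.
This goes back to Freedman \cite{Freedman} (see also \cite{DF}).
It was used to dominate exchangeable measures by IID mixtures
by Song, Attiah, and Yu \cite{SAY}
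and, on general spaces, by Gavalakis, Johnson, and Kontoyiannis
\cite[proof of Theorem~7.2]{GJK}.
The comparison ignores ties among the observations,
and so misses the optimal factor when $|\mathbf{Z}|<N$.
Our first step is the same comparison with ties counted.
The resulting ratio is familiar from the method of types.
For example, Bardet, Lancien, and Nechita \cite[Lemma~2.3]{BLN}
estimate it by Stirling's formula,
obtaining the right order in $N$ for a fixed finite $\mathbf{Z}$
but not the optimal factor.

The only proof of the full result that I know is Vovk's.
It represents $\UXE(F)$ as a supremum of averages over permutation orbits,
reduces to functions supported on one orbit,
and evaluates $\URE$ for them by multinomial maximum likelihood.
It then shows by differentiation that $\log(n^n/n!)$ is convex
and repeatedly moves pairs of multiplicities closer together.
The numbers $(1+1/j)^j$ appear there too,
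in the proof of convexity and in the discussion of how the optimal factor grows with $N$.

Two other ideas used below are classical.
The AM--GM proof that $(1+1/j)^j$ increases can be found in \cite{Mendelsohn},
and choosing the cheapest increments is the principle of marginal allocation
in discrete optimization (see, e.g., \cite{Fox}).

\section{One inequality for all observation spaces}
\label{sec:tight}

Let $K:=\min(|\mathbf{Z}|,N)$,
and let $m_1,\dots,m_K\in\{\lfloor N/K\rfloor,\lceil N/K\rceil\}$ have sum $N$.
Set
\[
  C:=\frac{N^N}{N!}\prod_{k=1}^K\frac{m_k!}{m_k^{m_k}}.
\]
Always $C\le N^N/N!$, with equality when $|\mathbf{Z}|\ge N$, as then all $m_k=1$.
So the following statement contains both Proposition~5 and Proposition~6 of \cite{Vovk}.

\begin{proposition}[Vovk]\label{prop:main}
  Every measurable $F:\mathbf{Z}^N\to[0,\infty]$ satisfies
  \begin{equation}\label{eq:main}
    \UXE(F)\le C\URE(F).
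  \end{equation}
  If the singletons in $\mathbf{Z}$ are measurable,
  some event $A$ has $\UXP(A)=1$ and $\URP(A)=1/C$,
  so that $C$ cannot be decreased.
\end{proposition}

\begin{proof}
  \emph{Counting.}
  Fix $z\in\mathbf{Z}^N$, and let $n=(n_1,\dots,n_K)$ list the multiplicities of its values,
  padded with zeros if necessary.
  Each rearrangement of $z$ equals $z_f$ for exactly $\prod_k n_k^{n_k}$ maps $f$,
  of which $\prod_k n_k!$ are permutations:
  $f$ has to send the $n_k$ positions of the $k$th value in the rearrangement
  into its $n_k$ positions in $z$.
  With $W(n):=\prod_k n_k^{n_k}/n_k!$, this gives
  \begin{equation}\label{eq:count}
    W(n)\sum_\pi F(z_\pi)
    \le
    \sum_f F(z_f)
    \le
    N^N\URE(F),
  \end{equation}
  where the last inequality holds because $z_f$ is IID for a uniformly random $f$.

  \emph{Sorting.}
  Let $\rho_0:=1$ and $\rho_j:=(1+1/j)^j$ for $j\ge1$.
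  These numbers increase:
  $\rho_1=2$, and AM--GM applied to $j$ copies of $1+1/j$ and one copy of $1$
  gives $\rho_j\le\rho_{j+1}$.
  Since $\rho_j$ is the ratio of $(j+1)^{j+1}/(j+1)!$ to $j^j/j!$,
  \begin{equation}\label{eq:sort}
    W(n)
    =
    \prod_{k=1}^K\;\prod_{0\le j<n_k}\rho_j
    \ge
    \prod_{i=0}^{N-1}\rho_{\lfloor i/K\rfloor}
    =
    W(m).
  \end{equation}
  Indeed, the double product has $N$ factors and uses each index $j$ at most $K$ times,
  so its sorted indices $j_0\le\dots\le j_{N-1}$ satisfy $j_i\ge\lfloor i/K\rfloor$.
  For $n=m$ these are equalities,
  as every index below the largest is then used exactly $K$ times.

  Replace $W(n)$ in \eqref{eq:count} by the constant $W(m)$
  and integrate over $z$ with respect to an exchangeable $R$.
  We get $W(m)\,N!\int F\d R\le N^N\URE(F)$, which proves \eqref{eq:main}.

  \emph{Tightness.}
  Take distinct $a_1,\dots,a_K\in\mathbf{Z}$,
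  and let $A$ consist of the sequences in which each $a_k$ occurs $m_k$ times.
  The uniform distribution on $A$ is exchangeable, so $\UXP(A)=1$.
  For any $Q$, writing $q_k:=Q(\{a_k\})$, we have
  \begin{equation}\label{eq:tight}
    Q^N(A)
    =
    N!\prod_{k=1}^K\frac{q_k^{m_k}}{m_k!}
    =
    \frac1C\prod_{k=1}^K\left(\frac{Nq_k}{m_k}\right)^{m_k}
    \le
    \frac1C
  \end{equation}
  by AM--GM, since the $N$ factors of the last product sum to $N\sum_k q_k\le N$.
  Equality holds for $q_k=m_k/N$.
\end{proof}

To illustrate \eqref{eq:sort}, let $N=7$ and $K=3$.
The multiplicities $(4,2,1)$ and the balanced multiplicities $(3,2,2)$ give
\begin{align*}
  W(4,2,1)&=\rho_0\,\rho_0\,\rho_0\,\rho_1\,\rho_1\,\rho_2\,\rho_3,\\
  W(3,2,2)&=\rho_0\,\rho_0\,\rho_0\,\rho_1\,\rho_1\,\rho_1\,\rho_2,
\end{align*}
and the first line dominates the second factor by factor.

\begin{remark}
  The two elementary facts used in the proof
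  can be read back from its conclusions.
  For $K=N$, the bound \eqref{eq:tight} says that $q_1\cdots q_N\le N^{-N}$,
  which is AM--GM.
  For $\mathbf{Z}=\{0,1\}$ and $N=2j$,
  apply \eqref{eq:main} to the event of seeing exactly $j-1$ ones.
  Its upper probabilities are $1$ and $W(j-1,j+1)\,N!/N^N$,
  so $W(j-1,j+1)\ge W(j,j)$, which is $\rho_j\ge\rho_{j-1}$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The optimal bound for every observation space
follows from the two displays \eqref{eq:count} and \eqref{eq:sort}.
The first applies directly to an arbitrary $F$.
It replaces the orbit representation of $\UXE$,
the reduction to a single orbit,
and the evaluation of $\URE$ on that orbit;
a likelihood has to be maximized only for tightness,
and \eqref{eq:tight} does this in one line.
The second compares arbitrary multiplicities with the balanced ones in a single step,
with no logarithms, derivatives, or iterated balancing.

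If only the bound $N^N/N!$ is wanted,
\eqref{eq:sort} can be replaced by $W(n)\ge1$,
and the proof becomes the known one-line argument recalled in Sect.~\ref{subsec:earlier}.
I claim no improvement for that special case taken alone.
The simplification is for the full result,
which needs little more than that one line.

\begin{thebibliography}{9}

\bibitem{BLN}
Ivan Bardet, C\'ecilia Lancien, and Ion Nechita.
de Finetti reductions for partially exchangeable probability distributions.
arXiv:1801.05240, 2018.

\bibitem{DF}
Persi Diaconis and David Freedman.
Finite exchangeable sequences.
\emph{Annals of Probability}, 8:745--764, 1980.

\bibitem{Fox}
Bennett Fox.
Discrete optimization via marginal analysis.
\emph{Management Science}, 13:210--216, 1966.

\bibitem{Freedman}
David Freedman.
A remark on the difference between sampling with and without replacement.
\emph{Journal of the American Statistical Association}, 72:681, 1977.

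\bibitem{GJK}
Lampros Gavalakis, Oliver Johnson, and Ioannis Kontoyiannis.
Finite de Finetti bounds in relative entropy.
arXiv:2407.12921, 2024.

\bibitem{Mendelsohn}
N.~S. Mendelsohn.
An application of a famous inequality.
\emph{American Mathematical Monthly}, 58:563, 1951.

\bibitem{SAY}
Ryan Song, Kareem~M. Attiah, and Wei Yu.
Coded downlink massive random access and a finite de Finetti theorem.
arXiv preprint, 2024.

\bibitem{Vovk}
Vladimir Vovk.
Exchangeability and randomness for infinite and finite sequences.
arXiv:2512.22162, December 2025.
Statement numbers refer to the version of August 9, 2026.

\end{thebibliography}
\end{document}
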